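# A Stochastic Accelerated Alternating Direction Method with Entropy-Number Rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study stochastic convex composite problems with a linear constraint $Kx+By=c$. For the accelerated stochastic ADMM with importance sampling of Chen, Chen, Ouyang and Pasiliao, the guaranteed feasibility violation after $N$ iterations is at best of order $\|K\|/N$. We give a method that solves the same two kinds of subproblem, keeps the optimal stochastic rate for the primal residual, and replaces $\|K\|$ by the $N$th entropy number of $K$. After an expected $O(N)$ iterations, the violation is $O(\|K\|_FN^{-3/2})$ in every dimension, and $O(\|K\|e^{-N/r})$ when $K$ has rank $r$. The bounds hold in expectation and with high probability, without strong convexity, error bounds or compactness. We also prove lower bounds for deterministic methods, which match these rates in the worst case.

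**Keywords** Stochastic ADMM · Feasibility violation · Entropy numbers · Variable metric · Importance sampling

**Mathematics Subject Classification** 90C15 · 90C25 · 90C60

## 1 Introduction

A stochastic alternating direction method of multipliers (ADMM) makes two errors. One comes from sampling the objective, and its order $N^{-1/2}$ cannot be improved. The other comes from treating the two blocks of variables separately, and it is seen most directly in the feasibility violation. For general convex problems, the best known order of this second error is $\|K\|/N$, where $K$ is the constraint operator.

We show that the second error is governed by the whole spectrum of $K$. A large singular value need only cost a logarithmic number of iterations, and this cost is added to the cost of sampling. For every fixed problem, the violation can therefore be made exponentially small within the budget that sampling already requires.

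Section 2 states the problem and reviews earlier work. Section 3 gives the method and the theorems, which are proved in Sect. 4. Section 5 evaluates the bounds for particular spectra, and Sect. 6 concludes.

## 2 Problem Formulation and Related Works

Consider

$$\min_{x\in X,\,y\in Y}\ f(x)+g(y)\quad\text{s.t.}\quad Kx+By=c,\qquad f(x)=\mathbb E[F(x,\xi)].\tag{1}$$

Here $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are closed convex sets, possibly unbounded. Each $F(\cdot,\xi)$ is convex, $g$ is proper, closed and convex, $c\in\mathbb R^l$, and $K\ne0$. Let $u^*=(x^*,y^*)$ be a solution. For $u=(x,y)$ put

$$\operatorname{obj}(u)=f(x)+g(y)-f(x^*)-g(y^*),\qquad \operatorname{res}(u)=Kx+By-c.$$

We assume that there is a multiplier $\lambda^*$, so that $\operatorname{obj}(u)\ge\langle\lambda^*,\operatorname{res}(u)\rangle$ on $X\times Y$. Let $D_{\lambda^*}=\|\lambda^*\|$, and let $D_{x^*}$ be the distance from the starting point to $x^*$.

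Building on [2, 3], Chen, Chen, Ouyang and Pasiliao [1] study (1) when $f$ is $L$-smooth and $\|\nabla_xF(x,\xi)\|\le J(\xi)$ on $X$, with $\sigma=\mathbb E[J(\xi)]$. For a fixed penalty parameter, their Theorem 3.1 gives a primal residual of order $N^{-1/2}$ and a violation of order $N^{-3/4}$. It also gives tail bounds when $X$ is compact. If its parameters are tuned to $N$, it yields

$$\mathbb E\operatorname{obj}=O\Big(\frac{LD_{x^*}^2}{N^2}+\frac{\sigma D_{x^*}}{\sqrt N}+\frac{\|K\|D_{x^*}D_{\lambda^*}}N\Big),\qquad \mathbb E\|\operatorname{res}\|=O\Big(\frac{\|K\|D_{x^*}}N\Big).\tag{2}$$

The optimal primal–dual method of [4] has a rate of the same form, with a variance bound in place of $\sigma$. Later work provides nonergodic rates [5, 6] and feasibility bounds that hold surely [7]. To our knowledge, (2) remains the benchmark for the general problem (1). Its $\|K\|/N$ term agrees with the lower bounds of [8] for first-order methods, in which the matrix is chosen depending on $N$.

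Faster rates are known in other settings. Xu [9] treats deterministic problems with few constraints by cutting planes in the dual. There the number of cuts multiplies the cost of an inner solver. Decay of the spectrum is exploited in [10] for quadratics and functions with Lipschitz Hessian, and in [11] for bilinear games accessed through matrix–vector products. In our setting the matrix is known, while $X$, $Y$ and $g$ are arbitrary and are accessed only through the ADMM subproblems.

### 2.1 Contributions

First, we prove (2) with $\|K\|$ replaced in both places by a number $\kappa_N$ satisfying

$$\kappa_N\le\min\big\{\|K\|e^{-N/r},\ \|K\|_F/\sqrt N\big\},\qquad r=\operatorname{rank}K.$$

Second, our result covers the absolute primal residual, nonsmooth $f$ and infeasible starting points, and its tail bound holds on unbounded sets. Third, we prove lower bounds in terms of the spectrum of $K$.

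Several ingredients are borrowed. Accelerated alternating minimization of a quadratic penalty appears in [12], and our damped averaging follows [13]. Changing the metric along a difference of subgradients goes back to Shor [14], and the trial step is of extragradient type [15]. The idea of revoking a metric update once the iterate has moved away is due to Gupta et al. [16], who build on [17] in online inverse optimization. A determinant count of the surviving updates is used in [18]. The lower bounds adapt the chain of [19] and the resisting oracle of [20].

Inverse optimization supplies cuts that are known to contain the solution, whereas a sampled objective does not. The main point of our analysis is that two sweeps with the same sampled gradient still give a usable direction (Lemma 4.2). The cost of changing the metric in that direction is paid by the slack in the descent inequality.

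### 2.2 Notations

The nonzero singular values of $K$ are $s_1\ge\dots\ge s_r$. We write $\|K\|_p=(\sum_is_i^p)^{1/p}$, so $\|K\|_F=\|K\|_2$. Further, $\|x\|_H^2=\langle x,Hx\rangle$, $\log_+=\max\{0,\log\}$, and $\Pi_X$ is the projection onto $X$. The letter $C$ denotes absolute constants.

## 3 Stochastic Accelerated Alternating Directions with a Variable Metric

### 3.1 Importance Sampling and Entropy Numbers

We use a subgradient selection $f'$ and an estimator $G(x,\xi)$ such that, for some $L,\nu\ge0$ and all $x,x'\in X$,

$$\mathbb E\,G(x,\xi)=f'(x),\qquad \mathbb E\|G(x,\xi)-f'(x)\|^2\le\nu^2,\tag{3}$$

$$0\le f(x')-f(x)-\langle f'(x),x'-x\rangle\le\tfrac L2\|x'-x\|^2+\nu\|x'-x\|.\tag{4}$$

This includes smooth $f$ with gradient noise of bounded variance. It also includes the setting of [1]. There $\xi$ is drawn from the distribution reweighted by $w=J/\sigma$, and $G=\nabla_xF/w$ has norm at most $\sigma$. Hence (3) and (4) hold with $L=0$ and $\nu=2\sigma$, and moreover

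$$\|G(x,\xi)-f'(x)\|\le\nu\quad\text{almost surely}.\tag{5}$$

Define

$$\kappa_N=\max_{1\le k\le r}\,(s_1\cdots s_k)^{1/k}e^{-N/k}.$$

Up to an absolute factor, this is the least radius at which $\lceil e^N\rceil$ balls cover the image of the unit ball under $K$ [21]. That explains the name "entropy number", but we use only the formula. Since $\sum_i\log_+(s_i/\kappa)=\max_{0\le k\le r}\sum_{i\le k}\log(s_i/\kappa)$,

$$\kappa\ge\kappa_N\iff\sum_i\log_+(s_i/\kappa)\le N.\tag{6}$$

The definition, together with (6) and $\log_+t\le t^p/(ep)$, gives

$$\kappa_N\le\|K\|e^{-N/r},\qquad \kappa_N\le\|K\|_p\,(epN)^{-1/p}\quad(p>0).\tag{7}$$

### 3.2 The Algorithm and Its Convergence

Choose an integer $N\ge1$ and positive numbers $R,\kappa,\epsilon$ with

$$\kappa\ge\kappa_N,\qquad \epsilon\ge\max\Big\{\frac{40LR^2}{N^2},\ \frac{\nu R}{\sqrt N}\Big\}.\tag{8}$$

Either bound in (7) may serve as $\kappa$, so no singular value decomposition is needed. Set

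$$\mu=\frac{N^2\epsilon}{R^2},\quad \beta=\frac\mu{\kappa^2},\quad M=\mu I+\beta K^TK,\quad h=320\mu,\quad Q=10^4N\epsilon.$$

For $p,G\in\mathbb R^n$, the operation $\operatorname{Sweep}(p,G)$ returns $u^+=(x^+,y^+)$, where

$$\begin{aligned}
y^+&\in\operatorname*{argmin}_{y\in Y}\ g(y)+\tfrac\beta2\|Kp+By-c\|^2,\\
x^+&=\operatorname*{argmin}_{x\in X}\ \langle G,x\rangle+\tfrac\beta2\|Kx+By^+-c\|^2+\tfrac\mu2\|x-p\|^2.
\end{aligned}$$

These are subproblems (11) and (10) of [1] with zero multiplier. As in [1], we assume that they can be solved exactly. The projection $\Pi_X$ is the second subproblem with $G=0$ and zero penalty.

The method keeps a point $z\in\mathbb R^n$ and a list $\mathcal I$ of records $(d_i,\zeta_i)$. The current list determines the matrix

$$H=hI+\frac1{10^4Q}\sum_{i\in\mathcal I}d_id_i^T.$$

The operation $\operatorname{Move}(e)$ replaces $z$ by $z-H^{-1}e$. It then deletes every record with $|\langle d_i,z-\zeta_i\rangle|>300Q$.

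**Algorithm 1.** Start with any $z=z_0$, an empty list, $A=0$ and $\bar u=(\bar x,\bar y)=0$. While $A<N^2$, perform the following steps, reading division by zero as $+\infty$.

1. Set $a=(1+\sqrt{1+4A})/2$, so that $a^2=A+a$. Set $p=(A\bar x+az)/a^2$. Draw a fresh $\xi$ and put $G=G(\Pi_Xp,\xi)$.
2. Compute $u=(x,y)=\operatorname{Sweep}(p,G)$ and $v=aM(p-x)$.
3. Set $\theta=\min\{1,\sqrt Q/\|v\|_{H^{-1}}\}$, $z'=z-\theta H^{-1}v$ and $p'=(A\bar x+az')/a^2$.
4. Compute $u'=(x',y')=\operatorname{Sweep}(p',G)$ and $v'=aM(p'-x')$.
5. Set $\gamma=\min\{\theta,\sqrt Q/\|v'-v\|_{H^{-1}}\}$ and $d=\gamma(v'-v)$. Update
$$\bar u\leftarrow\frac{(1-\gamma)A\bar u+\gamma a^2(u+3u')/4}{A+\gamma a},\qquad A\leftarrow A+\gamma a.$$
6. Call $\operatorname{Move}(\gamma(v+3v')/4)$. Then insert the record $(d,\zeta)$, where $\zeta$ is the new value of $z$.
7. Draw a fresh $\hat\xi$. Put $e=\gamma a\,(G(\Pi_Xp,\hat\xi)-G)$ and $j=\lceil\|e\|/\sqrt{hQ}\rceil$. If $j\ge1$, call $\operatorname{Move}(e/j)$ $j$ times.

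Output $\bar u$, which lies in $X\times Y$. Let $\tau$ be the number of iterations.

Each iteration uses two samples, two sweeps and one projection. The matrix $H$ does not enter the subproblems, and each insertion or deletion changes $H^{-1}$ by a rank-one update. Step 7 removes the bias caused by the dependence of $\gamma$ on $\xi$.

**Theorem 3.1** *Assume (3), (4) and (8), and put*

$$\chi=1+\frac{D_{x^*}^2}{R^2}+\Big(\frac{\kappa RD_{\lambda^*}}{N\epsilon}\Big)^2.$$

*Then*

$$\mathbb E\,\tau\le C\chi N,\qquad \mathbb E|\operatorname{obj}(\bar u)|\le C\chi\epsilon,\qquad \mathbb E\|\operatorname{res}(\bar u)\|^2\le C\chi\,\frac{\kappa^2R^2}{N^2}.\tag{9}$$

*If (5) also holds, then for each $\ell>0$, with probability at least $1-e^{-\ell}$, the three inequalities hold together without the expectations and with $\chi+\ell$ in place of $\chi$.*

In particular, let $R\ge D_{x^*}$, and let $\Lambda\ge D_{\lambda^*}$ be positive. Take $\kappa=\kappa_N$ and $\epsilon=40LR^2/N^2+\nu R/\sqrt N+\kappa_NR\Lambda/N$. Then $\chi\le3$, and an expected $O(N)$ iterations give

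$$\mathbb E|\operatorname{obj}(\bar u)|\le C\Big(\frac{LR^2}{N^2}+\frac{\nu R}{\sqrt N}+\frac{\kappa_NR\Lambda}N\Big),\qquad \mathbb E\|\operatorname{res}(\bar u)\|\le C\,\frac{\kappa_NR}N.\tag{10}$$

Under the assumptions of [1], this holds with $L=0$ and $\nu=2\sigma$.

For the lower bounds take $f=g=0$, $B=-I$, $c=0$ and $z_0=0$. Then $\lambda^*=0$ is a multiplier, and Algorithm 1 is deterministic. Every $y$-subproblem, with any positive penalty and any multiplier, is a projection onto $Y$.

**Theorem 3.2** *Fix $K$, $R$ and $N$. Consider a deterministic method that knows all data except $Y$, projects $N$ points of its choice onto $Y$, and returns $(\hat x,\hat y)\in X\times Y$. In each case below, there is an instance with $D_{x^*}\le R$ on which the stated bound holds.*

*(a) If $r\ge4N+6$, then $\|K\hat x-\hat y\|\ge \dfrac{s_{4N+6}R}{2(N+2)}$.*

*(b) If $l\ge r+2N+2$, then $\|K\hat x-\hat y\|\ge\dfrac{\kappa_{3N}R}{9(N+1)^2}$.*

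The condition in (b) can be met for any spectrum by appending zero rows to $K$.

## 4 Convergence Analysis

### 4.1 The Gap Function

**Definition 4.1** The penalized gap is $\Psi(u)=\operatorname{obj}(u)+\frac\beta2\|\operatorname{res}(u)\|^2$. We also write $\Psi^+=\Psi+D_{\lambda^*}^2/\beta$.

The function $\Psi$ is convex and $\Psi(u^*)=0$. When $A=0$, we read $A\Psi(\bar u)$ as zero.

**Proposition 4.1** *On $X\times Y$, we have $\frac\beta4\|\operatorname{res}\|^2\le\Psi^+$ and $|\operatorname{obj}|\le\Psi^++D_{\lambda^*}^2/\beta$.*

*Proof* Both claims follow from $\operatorname{obj}\le\Psi^+$ and $\operatorname{obj}\ge-D_{\lambda^*}\|\operatorname{res}\|\ge-\frac\beta4\|\operatorname{res}\|^2-D_{\lambda^*}^2/\beta$. □

**Lemma 4.1** *Let $\phi(u)=\langle G,x\rangle+g(y)+\frac\beta2\|\operatorname{res}(u)\|^2$ and $u^+=\operatorname{Sweep}(p,G)$. For all $u=(x,y)\in X\times Y$,*

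$$\phi(u)-\phi(u^+)\ge\langle M(p-x^+),x-p\rangle+\tfrac12\|p-x^+\|_M^2.$$

*Proof* Put $q=Kp+By^+-c$. The optimality conditions of the two subproblems are

$$g(y)-g(y^+)\ge-\beta\langle q,B(y-y^+)\rangle,\qquad \langle G+\beta K^Tq-M(p-x^+),x-x^+\rangle\ge0.$$

Adding them and completing squares gives

$$\phi(u)-\phi(u^+)\ge\langle M(p-x^+),x-x^+\rangle+\tfrac\beta2\|\operatorname{res}(u)-q\|^2-\tfrac\beta2\|K(p-x^+)\|^2.$$

Now write $x-x^+=(x-p)+(p-x^+)$ and use $\beta K^TK\preceq M$. □

In the next two lemmas we fix one iteration. The symbols $A,\bar u,z,H$ denote the values at its start. Put $u^\circ=(x^\circ,y^\circ)=(A\bar u+au^*)/a^2$. Then

$$a(p-x^\circ)=z-x^*,\qquad a(p'-x^\circ)=z'-x^*,\qquad a^2\Psi(u^\circ)\le A\Psi(\bar u).\tag{11}$$

Define

$$\Delta=a^2[\phi(u^\circ)-\phi(u)]+\langle v,z-x^*\rangle,\qquad \Delta'=a^2[\phi(u^\circ)-\phi(u')]+\langle v',z'-x^*\rangle,$$

$$S=\gamma(\Delta+\Delta'),\qquad \alpha=\|\theta v\|_{H^{-1}}^2,\qquad \omega=\|d\|_{H^{-1}}^2,\qquad \varrho=\langle d,x^*-\zeta\rangle.$$

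By construction $\alpha,\omega\le Q$. Also $\alpha=Q$ if $\theta<1$, and $\omega=Q$ if $\gamma<\theta$. Since $\gamma(v+3v')/4=\gamma v+\frac34d$,

$$\|z'-z\|_H=\sqrt\alpha,\qquad \|\zeta-z\|_H\le\sqrt\alpha+\sqrt\omega.\tag{12}$$

**Lemma 4.2** *We have $\Delta\ge\frac12\|v\|_{M^{-1}}^2$ and $\Delta'\ge\frac12\|v'\|_{M^{-1}}^2$. Moreover,*

$$\|d\|_{M^{-1}}^2\le4S,\qquad |\varrho|\le S+\alpha+2\omega.$$

*Proof* The first two bounds are Lemma 4.1 tested at $u^\circ$. They imply the third, because $\gamma\le1$.

Next apply Lemma 4.1 to the second sweep, tested at $u$. Since $a(x-p')=z-z'-M^{-1}v$,

$$a^2[\phi(u)-\phi(u')]\ge\langle v',z-z'\rangle-\langle v',M^{-1}v\rangle+\tfrac12\|v'\|_{M^{-1}}^2\ge\langle v',z-z'\rangle-\Delta.$$

Substituting this into the definition of $\Delta'-\Delta$ yields $\langle v'-v,z-x^*\rangle\le\Delta'$. Exchanging the two sweeps yields $\langle v-v',z'-x^*\rangle\le\Delta$. Hence

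$$|\langle d,z-x^*\rangle|\le S+|\langle d,z-z'\rangle|\le S+\sqrt{\alpha\omega}.$$

By (12), $|\varrho|\le S+2\sqrt{\alpha\omega}+\omega\le S+\alpha+2\omega$. □

We follow the potential $P=\frac12\|z-x^*\|_H^2$, evaluated at the current $z$ and $H$. It changes through displacements of $z$ at fixed $H$, and through insertions and deletions at fixed $z$. Write

$$\delta=G-f'(\Pi_Xp),\qquad \hat\delta=G(\Pi_Xp,\hat\xi)-f'(\Pi_Xp),\qquad Z=\frac{41a^2}\mu\big(\nu^2+\|\delta\|^2+\|\hat\delta\|^2\big).$$

**Lemma 4.3** *In one iteration, the change of $A\Psi(\bar u)$ plus the changes of $P$ due to displacements is at most*

$$-\tfrac3{20}(S+\alpha)+\tfrac85\omega+\gamma a\langle\hat\delta,x^*-z\rangle+Z.$$

*Proof* **The gap.** Let $\tilde u=(\tilde x,\tilde y)$ be $u$ or $u'$, and put $T=a\|\tilde x-p\|$. Apply (4) at $\Pi_Xp$, and use $\|\tilde x-\Pi_Xp\|\le\|\tilde x-p\|$ and (11). This gives

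$$a^2\Psi(\tilde u)-A\Psi(\bar u)\le a^2[\phi(\tilde u)-\phi(u^\circ)]-a\langle\delta,z-x^*\rangle+\tfrac L2T^2+a(\nu+\|\delta\|)T.$$

Since $\mu\ge40L$, the last two terms total at most $\mu T^2/40+20a^2(\nu+\|\delta\|)^2/\mu$. By Lemma 4.2, $\mu T^2\le2\Delta$ for $\tilde u=u$. For $\tilde u=u'$ we have $\mu T^2\le4\Delta'+2\mu\|z'-z\|^2\le4\Delta'+\alpha$.

Give the two inequalities the weights $\gamma/4$ and $3\gamma/4$. By convexity, the change of $A\Psi(\bar u)$ is at most

$$\tfrac\gamma4\langle v,z-x^*\rangle+\tfrac{3\gamma}4\langle v',z'-x^*\rangle-\tfrac3{20}S+\tfrac\alpha{20}-\gamma a\langle\delta,z-x^*\rangle+\frac{40a^2}\mu(\nu^2+\|\delta\|^2).\tag{13}$$

**Step 6.** Put $b=\theta v$ and $\eta=\gamma/\theta\in(0,1]$. The displacement changes $P$ by

$$-\tfrac\gamma4\langle v+3v',z-x^*\rangle+\tfrac12\|\eta b+\tfrac34d\|_{H^{-1}}^2.$$

Add the first two terms of (13), and use $\gamma v'=\eta b+d$ and $z'-z=-H^{-1}b$. The sum is

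$$\Big(\frac{\eta^2}2-\frac{3\eta}4\Big)\alpha+\frac34(\eta-1)\langle b,H^{-1}d\rangle+\frac9{32}\omega\ \le\ -\frac\alpha4+\frac32\omega.\tag{14}$$

The inequality is immediate if $\eta=1$. If $\eta<1$, then $\omega=Q\ge\alpha$. The left side is then at most $\frac{33}{32}\omega$, and the right side is at least $\frac54\omega$.

**Step 7.** Since $H\succeq hI$ at all times, the $i$th move starts within distance $(i-1)\|e\|/(jh)$ of $\zeta$. It therefore changes $P$ by at most $-\langle e,\zeta-x^*\rangle/j+(i-\frac12)\|e\|^2/(j^2h)$. Summing, and using Young's inequality with $h\|\zeta-z\|^2\le2(\alpha+\omega)$, bounds the total by

$$-\langle e,\zeta-x^*\rangle+\frac{\|e\|^2}{2h}\le-\langle e,z-x^*\rangle+\frac{\alpha+\omega}{20}+\frac{11\|e\|^2}h.\tag{15}$$

Finally, $e=\gamma a(\hat\delta-\delta)$ and $h=320\mu$. Combining (13)–(15) proves the claim. □

From now on, a subscript $t$ refers to iteration $t$, and $A_t,\bar u_t,z_t$ are the values at its end.

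**Lemma 4.4** *Fix a finite $k\le\tau$. For the analysis only, remove all records that remain after iteration $k$. The total change of $P$ due to insertions, deletions and these removals is at most*

$$\sum_{t\le k}\Big(\frac{|\varrho_t|}{20}-2\omega_t+\frac{S_t}{10}\Big)+8\cdot10^4NQ.$$

*Proof* Every displacement has norm at most $2\sqrt Q$ in the current metric. For a listed record $t$ we have $d_td_t^T\preceq10^4QH$, so a displacement changes $\langle d_t,z\rangle$ by at most $200Q$. Let $o_t$ be the value of $\langle d_t,z-\zeta_t\rangle$ when this record is deleted or removed. It follows that $|o_t|\le500Q$.

The record is inserted at $z=\zeta_t$, so its net contribution to $P$ is

$$\frac{\varrho_t^2-(\varrho_t-o_t)^2}{2\cdot10^4Q}\le\frac{|\varrho_t|}{20}-\frac{o_t^2}{2\cdot10^4Q}.$$

If the algorithm deleted the record, then $|o_t|>300Q$, and the subtracted term exceeds $4Q\ge2\omega_t$. It remains to show that the list $\mathcal I$ of survivors satisfies

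$$2\sum_{t\in\mathcal I}\omega_t\le8\cdot10^4NQ+\frac1{10}\sum_{t\in\mathcal I}S_t.\tag{16}$$

Let $H$ be the matrix of this list. Build it from $hI$ by inserting the survivors in their order of creation. The matrix just before the insertion of $t$ is dominated by the matrix that defined $\omega_t$, because all earlier survivors were then present. This insertion therefore multiplies the determinant by at least $1+\omega_t/(10^4Q)$. As $\log(1+s)\ge s/2$ on $[0,1]$,

$$\sum_{t\in\mathcal I}\omega_t\le2\cdot10^4Q\,\log\det(H/h).$$

Let $\tilde M$ have eigenvalue $h\max\{1,s_i^2/\kappa^2\}$ on the $i$th right singular vector of $K$, and eigenvalue $h$ on $\ker K$. Then $\tilde M\succeq hI$ and $\tilde M\succeq160M$. By (6), $\log\det(\tilde M/h)\le2N$. Concavity of $\log\det$ and Lemma 4.2 give

$$\log\det(H/h)\le2N+\operatorname{tr}(\tilde M^{-1}H-I)\le2N+\sum_{t\in\mathcal I}\frac{\|d_t\|^2_{\tilde M^{-1}}}{10^4Q}\le2N+\sum_{t\in\mathcal I}\frac{S_t}{40\cdot10^4Q}.$$

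The last two displays prove (16). □

### 4.2 Proof of Theorem 3.1

*Proof* **A pathwise inequality.** Sum Lemma 4.3 over $t\le k$, add Lemma 4.4, and bound $|\varrho_t|$ by Lemma 4.2. The terms in $S_t$ cancel, leaving

$$A_k\Psi(\bar u_k)+\frac h2\|z_k-x^*\|^2+\frac1{10}\sum_{t\le k}(\alpha_t+\omega_t)\le\frac h2D_{x^*}^2+8\cdot10^4NQ+\mathcal M_k+\sum_{t\le k}Z_t,\tag{17}$$

where $\mathcal M_k=\sum_{t\le k}\gamma_ta_t\langle\hat\delta_t,x^*-z_{t-1}\rangle$.

We have $\sqrt{A_{t-1}}+\frac12\le a_t\le\sqrt{A_{t-1}}+1\le2N$ and $A_t\le a_t^2\le4N^2$. An iteration with $\gamma_t=1$ increases $\sqrt A$ by at least $\frac12$, so there are at most $2N$ such iterations. Every other iteration has $\alpha_t+\omega_t\ge Q$. Thus $\sum_{t\le k}(\alpha_t+\omega_t)\ge(k-2N)Q$.

Put $V=N^2\epsilon=\mu R^2$ and

$$U_k=A_k\Psi^+(\bar u_k)+\mu\|z_k-x^*\|^2+kQ/20.$$

All three terms are nonnegative. Note that $NQ=10^4V$ and $V+\mu D_{x^*}^2+N^2D_{\lambda^*}^2/\beta=\chi V$. Hence (17) implies, with $C_0=10^9$,

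$$U_k\le C_0\chi V+\mathcal M_k+\sum_{t\le k}(Z_t-Q/20)\qquad(k\le\tau).\tag{18}$$

**Expectations.** By (3) and (8), the conditional mean of $Z_t$ given the earlier iterations is at most

$$492N^2\nu^2/\mu=492\nu^2R^2/\epsilon\le492N\epsilon\le Q/20.\tag{19}$$

Each $z_t$ is square integrable, since $\|z_t-z_{t-1}\|\le2\sqrt{Q/h}+\|e_t\|/h$. The quantities $\gamma_t,a_t,p_t,z_{t-1}$ are fixed before $\hat\xi_t$ is drawn. Therefore $\mathcal M_{k\wedge\tau}$ is a martingale, and (18) gives $\mathbb EU_{k\wedge\tau}\le C_0\chi V$.

Monotone convergence yields $\mathbb E\tau\le20C_0\chi V/Q\le C\chi N$. Fatou's lemma then yields $\mathbb EU_\tau\le C_0\chi V$. As $A_\tau\ge N^2$, we obtain $\mathbb E\Psi^+(\bar u_\tau)\le C_0\chi\epsilon$. Proposition 4.1 now proves (9), because $D_{\lambda^*}^2/\beta\le\chi\epsilon$ and $\epsilon/\beta=\kappa^2R^2/N^2$.

**Tails.** Under (5), the computation (19) gives $Z_t\le Q/20$ almost surely. Put $\Gamma=2C_0\chi+16\ell$. Let $\mathcal M'$ keep only those increments of $\mathcal M$ for which $t\le\tau$ and $\|z_{t-1}-x^*\|\le R\sqrt\Gamma$.

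The $t$th increment is at most $\gamma_ta_t\nu R\sqrt\Gamma$ in absolute value, and this bound is fixed before $\hat\xi_t$ is drawn. Since $\sum_t(\gamma_ta_t)^2\le2N\cdot4N^2$, the squares of these bounds sum to at most $8N^3\nu^2R^2\Gamma\le8\Gamma V^2$. The maximal Azuma–Hoeffding inequality gives

$$\operatorname{Prob}\big[\sup_k\mathcal M_k'>4V\sqrt{\Gamma\ell}\,\big]\le e^{-\ell}.$$

Outside this event, we show by induction that $U_k\le\Gamma V$ for all $k\le\tau$. This holds for $U_0=\mu D_{x^*}^2$. If it holds before $k$, then $\mathcal M_k=\mathcal M'_k$, and (18) gives

$$U_k/V\le C_0\chi+4\sqrt{\Gamma\ell}\le C_0\chi+\Gamma/2+8\ell=\Gamma.$$

Consequently $\tau\le20\Gamma V/Q$ and $\Psi^+(\bar u_\tau)\le\Gamma\epsilon$. Proposition 4.1 completes the proof. □

### 4.3 Proof of Theorem 3.2

Let $q_1,\dots,q_N$ be the queried points. In both parts, we construct $Y$ while the method runs and check that every answer is the projection onto the final set. The remaining notation is local to this subsection.

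*Proof of (a)* Split the span of the first $4N+6$ left singular vectors into orthogonal subspaces $E,E'$, each of dimension $2N+3$. Let $X=\{x:Kx\in E\}$, and put $q_{N+1}=K\hat x$.

For $t=0,\dots,N+1$, choose unit vectors $v_t\in E$ and $w_t\in E'$ orthogonal to their predecessors and to $q_1,\dots,q_t$. The dimensions allow this. With $b=s_{4N+6}R/\sqrt{N+2}$, define $Y$ by the equations

$$\langle v_0+w_0,y\rangle=b,\qquad \langle v_{i-1}-w_{i-1},y\rangle=\langle v_i+w_i,y\rangle\quad(1\le i\le N+1).$$

Their normals are mutually orthogonal, and $q_t$ satisfies the equations with $i>t$. Thus $\Pi_Yq_t$ depends only on vectors with index at most $t$, and the construction is consistent.

The point $b\sum_iv_i$ lies in $Y\cap E$ and has norm $s_{4N+6}R$. It therefore equals $Kx^*$ for some $x^*\in X$ with $\|x^*\|\le R$.

Put $\zeta=2\sum_{i=0}^Nw_i+v_{N+1}+w_{N+1}$. Summing the equations gives $\langle\zeta,\hat y\rangle=b$, whereas $\langle\zeta,K\hat x\rangle=0$. Since $\|\zeta\|^2=4N+6$, the claim follows from the Cauchy–Schwarz inequality. □

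*Proof of (b)* Let $X=\mathbb R^n$ and $q_{N+1}=\hat y$. Write $y^{(i)}$ for the coordinate of $y$ along the $i$th left singular vector, and put $b_i=s_iR/(3\sqrt{N+1})$. We maintain a center $\eta\in\operatorname{range}K$ and counters $n_1,\dots,n_r$, all initially zero. Their values before round $t$ define the 1-Lipschitz function

$$W_t(y)=\max_{i\le r}\,3^{-n_i}\big(|y^{(i)}-\eta^{(i)}|+3^{-n_i}b_i\big).$$

Start with $Y_0=\mathbb R^l$. In round $t\le N+1$, let $y_t^0=\Pi_{Y_{t-1}}q_t$. Choose an index $i$ attaining $W_t(y_t^0)$, and a sign $\varsigma\in\{-1,1\}$ with $\varsigma(y_t^0-\eta)^{(i)}\ge0$. Define

$$\varphi_t(y)=\frac{3^{-n_i}}{3t}\big(\varsigma(y^{(i)}-\eta^{(i)})+3^{-n_i}b_i\big).$$

Then $\varphi_t\le W_t/(3t)$, with equality at $y_t^0$. Choose a unit vector $e_t$ orthogonal to $\operatorname{range}K$, to $e_1,\dots,e_{t-1}$ and to $q_1,\dots,q_t$. Set

$$Y_t=\{y\in Y_{t-1}:\ \max\{0,\varphi_t(y)\}\le\langle e_1+\dots+e_t,y\rangle\},$$

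and answer $y_t=\Pi_{Y_t}q_t$. Finally, subtract $2\varsigma3^{-n_i}b_i$ from $\eta^{(i)}$, and increase $n_i$ by one. The triangle inequality shows that $W_{t+1}\le W_t$. We take $Y=Y_{N+1}$.

**Consistency.** Each $Y_j$ is invariant under translation along $e_k$ for $k>j$. Hence $y_t^0\perp e_t$, and $y_t\perp e_k$ for $k>t$. Put $W=W_t(y^0_t)$. Since $\langle e_1+\dots+e_{t-1},y_t^0\rangle\ge0$, the point $y_t^0+\frac W{3t}e_t$ lies in $Y_t$. Therefore

$$\|y_t-y_t^0\|^2\le\|y_t-q_t\|^2-\|y_t^0-q_t\|^2\le\Big(\frac W{3t}\Big)^2.$$

For $k>t$ it follows that

$$\varphi_k(y_t)\le\frac{W_t(y_t)}{3t+3}\le\Big(1+\frac1{3t}\Big)\frac W{3t+3}\le\Big(1-\frac1{3t}\Big)\frac W{3t}\le\varphi_t(y_t).$$

So $y_t$ satisfies all later constraints, and $y_t=\Pi_Yq_t$.

**A solution.** The moves of a coordinate of $\eta$ shrink by a factor of three each time. After round $t$, the coordinate chosen in that round therefore moves by at most half of its move in that round. Thus the final center $\eta^*$ satisfies $\varphi_t(\eta^*)\le0$ for all $t$, and $\eta^*\in Y$. At most $N+1$ of its coordinates are nonzero, and the $i$th has absolute value at most $3b_i$. Hence $\eta^*=Kx^*$ with $\|x^*\|\le R$.

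**The violation.** Since $\hat y\in Y$, we have $y_{N+1}^0=\hat y$. Before the last round, the counters sum to $N$. Comparing a maximum with a geometric mean gives

$$\max_is_i9^{-n_i}\ge\max_k\,(s_1\cdots s_k)^{1/k}9^{-N/k}\ge\kappa_{3N}.$$

Consequently

$$\sqrt{N+1}\,\|\hat y-K\hat x\|\ge\langle e_1+\dots+e_{N+1},\hat y\rangle\ge\frac{W_{N+1}(\hat y)}{3(N+1)}\ge\frac{\kappa_{3N}R}{9(N+1)^{3/2}}.\qquad\square$$

## 5 Examples

Let $R\ge D_{x^*}$, and let the tolerances $\epsilon,\epsilon_c>0$ satisfy $D_{\lambda^*}\epsilon_c\le\epsilon$. For a given $\kappa>0$, choose the least $N$ that satisfies (8) and $\kappa R/N\le\epsilon_c$. Then $\chi\le3$. By (6) and Theorem 3.1, the expected number of iterations needed for expected absolute primal residual $O(\epsilon)$ and violation $O(\epsilon_c)$ is

$$O\Big(1+\sqrt{\frac{LR^2}\epsilon}+\frac{\nu^2R^2}{\epsilon^2}+\inf_{\kappa>0}\Big\{\frac{\kappa R}{\epsilon_c}+\sum_i\log_+\frac{s_i}\kappa\Big\}\Big).\tag{20}$$

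The choice $\kappa=\|K\|$ recovers the term $\|K\|R/\epsilon_c$ that corresponds to (2).

### 5.1 Fixed Rank

With $\kappa=\epsilon_c/R$, the last term of (20) is at most $1+r\log_+(\|K\|R/\epsilon_c)$. For fixed singular values and $\epsilon_c\to0$, Theorem 3.2(b) shows that the order $r\log(1/\epsilon_c)$ is necessary for deterministic methods when $l$ is unrestricted. If all nonzero singular values are comparable, the gain over (2) begins only when $N$ is of order $r$.

### 5.2 Decaying Spectra

By (7) and (10), the violation is $O_p(\|K\|_pRN^{-1-1/p})$ in every dimension. For $p=2$, the last term of (20) is $O((\|K\|_FR/\epsilon_c)^{2/3})$. Theorem 3.2(a), applied to a matrix with $4N+6$ equal singular values, shows that this order is optimal for deterministic methods for each $p$.

The bounds can also match for an individual matrix. If $s_i=i^{-b}$ with $b>0$, then $k!\ge(k/e)^k$ gives $\kappa_N\le(b/N)^b$. The upper and lower bounds on the violation are then both of order $RN^{-1-b}$ whenever $4N+6\le r$.

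## 6 Conclusions

The operator norm in the tuned rates of accelerated stochastic ADMM can be replaced by an entropy number, with the same subproblems and the same order of sampling error. The resulting feasibility rate is optimal, among deterministic methods, for Schatten classes and power-law spectra. For a general spectrum, our upper and lower bounds still differ by a factor of order $N$ and by a constant in the index of $\kappa_N$. The result concerns iteration complexity: the absolute constants are large and unoptimized, the subproblems are solved exactly with a large penalty, and we have not tested the method numerically.
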